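# Dimension-Free Evaluation Complexity of Bayesian Optimisation with Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A control generates an observed random state, and we wish to maximise the expectation of an unknown function of that state. We ask how often the function itself must be evaluated. The worst-case answer depends on the singular values of the conditional mean embedding (CME) operator, and on neither the dimensions nor the information gains of the two kernels. If $r$ singular values exceed the accuracy $\varepsilon$ and the noise level is $\sigma$, then $r/\varepsilon+\sigma^2r^2/\varepsilon^2$ evaluations are necessary and sufficient, up to universal constants in the count and in $\varepsilon$. A Hilbert–Schmidt bound on the operator thus gives $\Theta(\varepsilon^{-3}+\sigma^2\varepsilon^{-6})$ evaluations, whereas an operator-norm bound gives no finite number. For a Matérn control kernel with information gain of order $n^\alpha$ and a Hilbert–Schmidt operator, near-optimal cumulative regret requires evaluations in only $\tilde\Theta(n^{1-\alpha^2})$ of the $n$ rounds.

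## 1 INTRODUCTION

Many experiments have two steps of very different cost. A setting is applied and an outcome is recorded, and the outcome is then tested or rated. A simulator may produce trajectories cheaply, for example, while judging one needs an expert.

Chowdhury, Oliveira and Ramos (2020) model such two-step problems with reproducing kernel Hilbert spaces (RKHSs). A control $u$ produces a state $x\sim P_u$, and the learner sees $x$ and a noisy value of $f(x)$. The unknown distributions $P_u$ are represented by an operator $\Theta$ between the control and state RKHSs. Their CME-UCB algorithm evaluates $f$ in every round, and its guarantees grow with the information gains of both kernels.

The states alone, however, suffice to learn $\Theta$, and $\Theta$ determines which components of $f$ affect the choice of control. How many evaluations are then really needed? The question separates two assumptions that appear together in that paper, which views $\Theta$ as an element of a tensor product space, hence Hilbert–Schmidt, but uses only its operator norm. Our contributions are as follows:

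- We give an algorithm whose number of evaluations adapts to the unknown singular values of $\Theta$. Its remaining rounds number, up to a constant, no more than those spent learning the embedding or evaluating (Theorem 6).
- We prove a matching lower bound, valid even for a learner that knows every $P_u$ and may evaluate $f$ at any state (Theorem 8). This determines the minimax number of evaluations for every singular value profile, without logarithmic gaps (Theorem 9).
- For Matérn control kernels, we find the optimal number of evaluations compatible with near-optimal cumulative regret (Theorem 10).

## 2 RELATED WORK

Write $\gamma_{c,n}$ and $\gamma_{k,n}$ for the information gains of the control and state kernels. The best regret bound of Chowdhury et al. (2020) is of order $\sigma\sqrt{\gamma_{k,n}\gamma_{c,n}n}+\gamma_{c,n}\sqrt n$. Later work develops confidence sets for operators learnt from dependent data (Chowdhury and Oliveira, 2022; Oliveira, 2026). Algorithms that ignore the states achieve regret $\tilde O(\sqrt{n\gamma_{c,n}})$ with $n$ evaluations (Camilleri et al., 2021; Li and Scarlett, 2022), which is essentially optimal for them (Scarlett et al., 2017; Ma and Scarlett, 2026).

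Observed intermediate outcomes are also studied as mediator feedback, with known distributions (Eldowa et al., 2024) or with unknown distributions over finitely many outcomes (Abouei et al., 2026). There too, every round carries a reward. The closest precedent for counting reward queries separately is Kong and Yang (2022), whose bound depends on the dimension of the reward class, the analogue of $\gamma_{k,n}$. Conditional Bayesian quadrature (Chen et al., 2024) estimates conditional expectations from few evaluations, at rates that depend on smoothness and dimension. We know of no earlier bound for our problem that is independent of both kernels.

Several of our tools are borrowed. The design step uses log-determinant optimality (Kiefer and Wolfowitz, 1960; Madan et al., 2019; Camilleri et al., 2021). The estimator combines a learnt control variate (Oates et al., 2017) with the standard analysis of least mean squares (Cesa-Bianchi et al., 1996). The term $\sigma^2r^2/\varepsilon^2$ is the familiar complexity of an $r$-dimensional linear bandit (Shamir, 2015), and Gaussian-prior lower bounds go back at least to Rusmevichientong and Tsitsiklis (2010). The new steps are a design that tolerates an $\varepsilon$-accurate embedding and the matching bounds of order $r/\varepsilon$.

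## 3 PROBLEM STATEMENT

Let $\mathcal U$ be a finite control set of arbitrary size and $\mathcal X$ a measurable state space. A compact control set with a continuous kernel reduces to this case by discretisation. In a *trial*, the learner chooses $u\in\mathcal U$ and observes a fresh state $x\sim P_u$. Before seeing $x$, it may also request an *evaluation* $y=f(x)+\zeta$. Given $x$, the noise $\zeta$ is independent of the past, centred and $\sigma$-sub-Gaussian, with $\sigma\ge0$ known. The goal is to find an $\varepsilon$-maximiser of
$$g(u)=\mathbb E[f(x)\mid u].$$

**Regularity assumptions:** The kernels $c$ on $\mathcal U$ and $k$ on $\mathcal X$ are known, measurable and at most one on the diagonal. Their RKHSs $\mathcal H_c,\mathcal H_k$ are separable, with feature maps $\phi_c,\phi_k$. We assume $\|f\|_k\le1$. For a bound $b$, divide $\varepsilon$ and $\sigma$ by $b$. We write $\|z\|_A^2=\langle z,Az\rangle$ and
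$$\gamma_{c,n}=\max_{u_1,\dots,u_n}\tfrac12\log\det\big(I+[c(u_i,u_j)]_{i,j}\big).$$

**Distribution assumptions:** As in Chowdhury et al. (2020), the embedding $\vartheta(u)=\mathbb E[\phi_k(x)\mid u]$ equals $\Theta\phi_c(u)$ for an operator with $\|\Theta\|_{\rm op}\le B$, where $B$ is known. Thus $g(u)=\langle f,\vartheta(u)\rangle$. Let $s_1(\Theta)\ge s_2(\Theta)\ge\cdots$ be the singular values. Define the *embedding dimension*
$$r_\vartheta(\varepsilon)=\min\big\{\dim E:\ E\text{ a subspace of }\mathcal H_k,\ \max_u\operatorname{dist}(\vartheta(u),E)\le\varepsilon\big\}.$$

**Evaluation complexity:** Given a constraint on $\Theta$, let $\mathsf M(\varepsilon)$ be the least $m$ with the following property. For every choice of spaces and kernels, some algorithm makes finitely many trials and at most $m$ evaluations, and on every instance meeting the constraint it returns an $\varepsilon$-maximiser with probability at least $3/4$.

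The states are essential here. Take $c(u,u')=\mathbb 1\{u=u'\}$, the linear kernel on $\mathcal X=\{0,1\}$ and $f(x)=x$. Let one unknown control produce the state $1$ and all others $0$. Then $\Theta$ has rank one, yet a learner that ignores the states needs $\Omega(|\mathcal U|)$ evaluations.

## 4 ALGORITHM DESIGN

We use one identity from ridge regression twice. For vectors $z,z_1,z_2,\dots$ and $\rho>0$, let $A=\rho^2I+\sum_jz_j\otimes z_j$ and $a_j=\langle z_j,A^{-1}z\rangle$. Then $z-\sum_ja_jz_j=\rho^2A^{-1}z$, and hence
$$\|a\|_2^2+\rho^{-2}\Big\|z-\sum_ja_jz_j\Big\|^2=\|z\|_{A^{-1}}^2.\tag{1}$$

Fix $\varepsilon\in(0,1]$. The algorithm has three stages, and only the last evaluates $f$.

**Embedding:** Let $\beta=B+1+\sqrt{2\log(20|\mathcal U|)}$, and let $n_0$ be the least $n\ge1$ with $8\beta^2\gamma_{c,n}\le\varepsilon^2n$. With $V_t=I+\sum_{i\le t}\phi_c(u_i)\otimes\phi_c(u_i)$, the first $n_0$ trials give the usual CME estimate
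$$\hat\vartheta(u)=\sum_{t\le n_0}\langle\phi_c(u_t),V_{n_0}^{-1}\phi_c(u)\rangle\,\phi_k(x_t).\tag{2}$$

**Design:** Put $\rho=4\varepsilon$ and $F(A)=\log\det(\rho^{-2}A)$. Among all finite lists of controls, with repeats allowed, choose $v_1,\dots,v_J$ to maximise
$$F(W)-J\log2,\qquad W=\rho^2I+\sum_{j\le J}\hat\vartheta(v_j)\otimes\hat\vartheta(v_j).\tag{3}$$
A maximiser exists because $F(W)$ grows only logarithmically in $J$.

Regressing evaluations on $\hat\vartheta(v_j)$ would be a misspecified linear problem, in which the error $\varepsilon$ can be amplified by $\sqrt J$ (Lattimore et al., 2020). To avoid this, we replace each $\hat\vartheta(v_j)$ by an unbiased batch average $z_j$. We then add $J$ further controls to cover directions that these averages miss.

**Evaluation:** Each of the $2J$ controls receives $q$ evaluations, and each batch has size $L$, where
$$q=\left\lceil\frac1\varepsilon+\Big(\frac{\sigma^2J}{\varepsilon^4}\Big)^{1/3}+\frac{\sigma^2\min\{J,\log(2|\mathcal U|)\}}{\varepsilon^2}\right\rceil,\qquad L=\max\{q,\lceil8/\varepsilon^2\rceil\}.\tag{4}$$
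We number the $m=2Jq$ evaluations afresh from one and split them into consecutive blocks $I_1,\dots,I_{2J}$ of length $q$. An online estimate $\mu_t$ of $f$, with step size $\eta=1/(1+\sigma\sqrt m)$, serves as a control variate.

> **Algorithm 1: CME-Design**
>
> 1. For $t=1,\dots,n_0$, make a trial at $u_t\in\operatorname{argmax}_u\|\phi_c(u)\|_{V_{t-1}^{-1}}$, with ties broken in a fixed order. Form $\hat\vartheta$ by (2).
> 2. Choose $v_1,\dots,v_J$ by (3). If $J=0$, return $\hat g=0$. Otherwise set $A_0=\rho^2I$ and $\mu_1=0$.
> 3. For $j=1,\dots,2J$:
>    - if $j>J$, choose $v_j\in\operatorname{argmax}_u\|\hat\vartheta(u)\|_{A_{j-1}^{-1}}$;
>    - make $L$ trials at $v_j$ and let $z_j$ be the average of their features $\phi_k(x)$;
>    - set $A_j=A_{j-1}+z_j\otimes z_j$.
> 4. For $j=1,\dots,2J$:
>    - for each $t\in I_j$, make an evaluated trial at $v_j$ and set $\mu_{t+1}=\mu_t+\eta\,(y_t-\mu_t(x_t))\,\phi_k(x_t)$;
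>    - set $\hat y_j=q^{-1}\sum_{t\in I_j}\big(\langle\mu_t,z_j\rangle+y_t-\mu_t(x_t)\big)$.
> 5. Return $\hat g(u)=\sum_ja_j(u)\hat y_j$, where $a_j(u)=\langle z_j,A_{2J}^{-1}\hat\vartheta(u)\rangle$.

**Computation:** All steps can be written in terms of Gram matrices. The analysis uses only that (3) cannot be improved by inserting or deleting one control, so local search suffices. We have not optimised the running time or the constants.

## 5 THEORETICAL RESULTS

We analyse the three stages in turn and then prove the lower bound. Two matrix facts are needed. First, $F$ is monotone and
$$F(A\pm z\otimes z)-F(A)=\log\big(1\pm\|z\|^2_{A^{-1}}\big).\tag{5}$$
In particular, adding $\sum_jz_j\otimes z_j$ to $A$ raises $F$ by at most $\sum_j\|z_j\|^2_{A^{-1}}$. Second, if $H\preceq H_1+H_2$ and all three matrices are positive semidefinite, then for $\lambda>0$,
$$\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\le\operatorname{rank}H_1+\operatorname{tr}(H_2)/\lambda.\tag{6}$$
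Indeed, by Weyl's inequality the $(i+\operatorname{rank}H_1)$-th largest eigenvalue of $H$ is at most the $i$-th largest of $H_2$.

### 5.1 LEARNING THE EMBEDDING

The rule in line 1 is deterministic. Since $V_t$ increases and $x\le2\log(1+x)$ on $[0,1]$, after any $n$ steps it satisfies
$$\max_u\|\phi_c(u)\|^2_{V_n^{-1}}\le\frac1n\sum_{t\le n}\|\phi_c(u_t)\|^2_{V_{t-1}^{-1}}\le\frac2n\log\det V_n\le\frac{4\gamma_{c,n}}n.\tag{7}$$

**Lemma 1.** *The event $\mathcal E=\{\max_u\|\hat\vartheta(u)-\vartheta(u)\|_k\le\varepsilon\}$ has probability at least $19/20$.*

*Proof.* Fix $u$ and let $a_t$ be the weights in (2). By (1) and (7), both $\|a\|_2$ and $\|\phi_c(u)-\sum_ta_t\phi_c(u_t)\|_c$ are at most $\varepsilon/\beta$. The bias of $\hat\vartheta(u)$ therefore has norm at most $B\varepsilon/\beta$.

The variable $\|\sum_ta_t(\phi_k(x_t)-\vartheta(u_t))\|_k$ has mean at most $\|a\|_2$, and changing $x_t$ alters it by at most $2|a_t|$. By McDiarmid's inequality it exceeds $(1+s)\|a\|_2$ with probability at most $e^{-s^2/2}$. Take $s=\sqrt{2\log(20|\mathcal U|)}$ and a union bound. □

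**Lemma 2.** *The embedding dimension satisfies:*

*(a) $r_\vartheta(\varepsilon)\le\#\{j:s_j(\Theta)>\varepsilon\}$;*

*(b) $r_\vartheta(\varepsilon)\le3\gamma_{c,n_0}$;*

*(c) if $\|\Theta\|_{\rm HS}\le B$, then $r_\vartheta(\varepsilon)\le\min\{B^2/\varepsilon^2,\,4\gamma_{c,n}\}$ with $n=\lceil8B^2/\varepsilon^2\rceil$.*

*Proof.* Let $\Theta_j$ be the singular value decomposition of $\Theta$ truncated at rank $j$. Every $\vartheta(u)$ is within $s_{j+1}(\Theta)$ of its range, which proves (a).

For any $n$, let $\Pi$ project onto the eigenvectors of $V_n$ with eigenvalue above $2$. Its rank is at most $\log\det V_n/\log2\le3\gamma_{c,n}$. By (7),
$$\|(I-\Pi)\phi_c(u)\|_c^2\le2\|\phi_c(u)\|^2_{V_n^{-1}}\le8\gamma_{c,n}/n.$$
Taking $n=n_0$ and the range of $\Theta\Pi$ proves (b).

In (c), $s_j(\Theta)^2\le B^2/j$, so (a) gives the first bound. For the second, put $j=\lfloor\gamma_{c,n}\rfloor$. The ranges of $\Theta\Pi$ and $\Theta_j$ span a space of dimension at most $4\gamma_{c,n}$. The squared distance from $\vartheta(u)$ to that space is at most
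$$\|(\Theta-\Theta_j)(I-\Pi)\phi_c(u)\|_k^2\le\frac{B^2}{j+1}\cdot\frac{8\gamma_{c,n}}n\le\varepsilon^2.\qquad\square$$

### 5.2 DESIGN AND CONCENTRATION BOUNDS

In this subsection we condition on an outcome of line 1 that lies in $\mathcal E$. This fixes $J,q,L$ and $\eta$. Write
$$r=r_\vartheta(\varepsilon),\qquad e_j=z_j-\vartheta(v_j),\qquad\omega=\max_u\|\hat\vartheta(u)\|_{A_{2J}^{-1}}.$$

**Lemma 3.** *We have $\max_u\|\hat\vartheta(u)\|_{W^{-1}}\le1$ and $J\le4r$.*

*Proof.* Inserting $u$ cannot improve (3), so (5) gives the first claim. Deleting $v_j$ cannot improve it either, so $\|\hat\vartheta(v_j)\|^2_{W^{-1}}\ge1/2$. Summing over $j\le J$ gives $J/2\le\operatorname{tr}(G(G+\rho^2I)^{-1})$, where $G$ is the Gram matrix of the $\hat\vartheta(v_j)$.

These vectors lie within $2\varepsilon$ of an $r$-dimensional subspace. Projecting onto that subspace and its complement gives $G=G_1+G_2$, with $\operatorname{rank}G_1\le r$ and $\operatorname{tr}G_2\le4\varepsilon^2J$. By (6), $J/2\le r+J/4$. □

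Assume $J\ge1$ in the next two lemmas.

**Lemma 4.** *With probability at least $23/24$, $\omega\le128$.*

*Proof.* Put $d_j=z_j-\hat\vartheta(v_j)$, $\delta_j=\|d_j\|_k^2/\rho^2$ and $\Delta=\sum_{j\le2J}\delta_j$. We have
$$W\preceq\rho^2I+2\sum_{j\le J}z_j\otimes z_j+2\sum_{j\le J}d_j\otimes d_j.$$
Doubling a term of rank at most $J$ raises $F$ by at most $J\log2$. With (5), this gives
$$F(W)\le F(A_J)+J\log2+2\Delta.\tag{8}$$
Also $A_{2J}\preceq W+\sum_{j\le2J}z_j\otimes z_j$, and $\|z_j\|^2_{W^{-1}}\le2+2\delta_j$ by Lemma 3. Hence
$$F(A_{2J})\le F(W)+4J+2\Delta.\tag{9}$$

For $j>J$, the choice of $v_j$ gives
$$\omega\le\|\hat\vartheta(v_j)\|_{A_{j-1}^{-1}}\le\|z_j\|_{A_{j-1}^{-1}}+\sqrt{\delta_j}.$$
Using $(x+y)^2\le(1+x^2)(1+y^2)$ and (5), we get $\log\omega^2\le F(A_j)-F(A_{j-1})+\delta_j$. Summing over $J<j\le2J$ and applying (8) and (9) yields
$$\log\omega^2\le4+\log2+5\Delta/J.$$
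So $\Delta\le J$ implies $\omega^2\le2e^9<128^2$.

Finally, $\Delta\le J/4+\sum_j\|e_j\|_k^2/(8\varepsilon^2)$. Since $\mathbb E\|e_j\|_k^2\le1/L\le\varepsilon^2/8$, the last term has mean at most $J/32$. By Markov's inequality it exceeds $3J/4$ with probability at most $1/24$. □

**Lemma 5.** *With probability at least $9/10$,*
$$\max_u\Big|\sum_ja_j(u)\big(\hat y_j-\langle f,z_j\rangle\big)\Big|\le25\,\omega\varepsilon.$$

*Proof.* Let $h_t=f-\mu_t$. Expanding the update in line 4 and using $\eta\le1$ gives
$$\mathbb E\|h_{t+1}\|_k^2\le\mathbb E\|h_t\|_k^2-\eta\,\mathbb E\,h_t(x_t)^2+\eta^2\sigma^2.$$
After telescoping,
$$T:=\sum_{t\le m}\mathbb E\,h_t(x_t)^2\le\eta^{-1}+\eta\sigma^2m\le1+2\sigma\sqrt{2Jq}\le4\varepsilon^2q^2.\tag{10}$$
The last step uses $q\ge1/\varepsilon$ and $q^3\ge\sigma^2J/\varepsilon^4$.

Let $\bar h_j$ and $\bar\zeta_j$ be the averages of $h_t$ and $\zeta_t$ over $I_j$. Then
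$$\hat y_j-\langle f,z_j\rangle=\chi_j-\langle\bar h_j,e_j\rangle+\bar\zeta_j,\qquad\chi_j=\frac1q\sum_{t\in I_j}\big(h_t(x_t)-\langle h_t,\vartheta(v_j)\rangle\big).$$
The summands of $\chi_j$ are martingale differences, so $\sum_j\mathbb E\chi_j^2\le T/q^2$.

For the second term, condition on $z_1,\dots,z_{j-1}$, which determine $v_1,\dots,v_j$. The function $\bar h_j$ is computed from the first $j$ evaluation blocks. Given all of line 3, the law of those blocks depends only on $v_1,\dots,v_j$. So $\bar h_j$ is conditionally independent of $e_j$, which is an average of $L$ independent centred features. By Jensen's inequality,
$$\mathbb E\langle\bar h_j,e_j\rangle^2\le\frac1L\,\mathbb E\!\int\bar h_j^2\,dP_{v_j}\le\frac1{Lq}\sum_{t\in I_j}\mathbb E\,h_t(x_t)^2.$$

As $L\ge q$, the vector $(\chi_j-\langle\bar h_j,e_j\rangle)_j$ has mean squared norm at most $4T/q^2\le16\varepsilon^2$. Its norm is therefore at most $18\varepsilon$ with probability at least $19/20$. By (1), $\|a(u)\|_2\le\omega$, so this vector contributes at most $18\omega\varepsilon$ for all $u$ at once.

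It remains to bound $\sum_ja_j(u)\bar\zeta_j$ by $7\omega\varepsilon$. By (4), one of two cases holds.

- If $q\ge\sigma^2J/\varepsilon^2$, then $\mathbb E\|\bar\zeta\|_2^2\le2\varepsilon^2$, and Markov's inequality applies.
- If $q\ge\sigma^2\log(2|\mathcal U|)/\varepsilon^2$, condition on line 3. The sum is then sub-Gaussian with variance proxy $\omega^2\sigma^2/q$, and we take a union bound over $u$.

In each case the failure probability is below $1/20$. □

### 5.3 EVALUATION BOUND OF CME-DESIGN

**Theorem 6.** *Let $r=r_\vartheta(\varepsilon)$. With probability at least $3/4$, Algorithm 1 has $J\le4r$, returns $\hat g$ with $\max_u|\hat g(u)-g(u)|\le C_0\varepsilon$, and makes*
$$m\le Cr\left(\frac1\varepsilon+\Big(\frac{\sigma^2r}{\varepsilon^4}\Big)^{1/3}+\frac{\sigma^2\min\{r,\log(2|\mathcal U|)\}}{\varepsilon^2}\right)\le2C\left(\frac r\varepsilon+\frac{\sigma^2r^2}{\varepsilon^2}\right)\tag{11}$$
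*evaluations in at most $28n_0+2m$ trials. Here $C_0$ and $C$ are universal constants.*

*Proof.* The events of Lemmas 1, 4 and 5 hold together with probability at least $3/4$. If $J=0$, Lemma 3 gives $\|\hat\vartheta(u)\|_k\le\rho$, so $|g(u)|\le5\varepsilon$. Otherwise, (1) gives $\|\hat\vartheta(u)-\sum_ja_j(u)z_j\|_k\le\rho\omega$, and so
$$|\hat g(u)-g(u)|\le\varepsilon+\rho\omega+25\omega\varepsilon\le4000\,\varepsilon.$$

The first bound in (11) follows from $m=2Jq$ and Lemma 3. The second holds because the middle term is a weighted geometric mean of $1/\varepsilon$ and $\sigma^2r/\varepsilon^2$.

The number of trials is $n_0+2JL+m\le n_0+72r/\varepsilon^2+2m$. By Lemma 2(b) and the definition of $n_0$, $r/\varepsilon^2\le3n_0/8$. □

**Interpretation of the bound:** Treating the randomness of the state as extra observation noise would give $r^2/\varepsilon^2$ evaluations even when $\sigma=0$. Theorem 6 gives the square root of that number. The reason is (10): without noise, the control variate's squared errors sum to at most one over all controls together, whatever the state kernel.

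### 5.4 A MATCHING LOWER BOUND

To force $r/\varepsilon$ noiseless evaluations, we hide an $r$-dimensional signal behind a nuisance component of the state. The nuisance must average to zero, so that it does not enter $\Theta$. It must also resist a learner that selects states whose nuisances cancel. The next lemma limits cancellation to a small fraction of the $r$ directions. Fix $\tau=10^{-6}$.

**Lemma 7.** *There is a universal integer $K$ with the following property. For all integers $1\le r\le m_0$ and $D=Km_0$, there are $2^r$ disjoint finite sets $\Xi_u\subset\mathbb R^D$ such that:*

*(a) all their vectors have norm at most $2$, and any $m_0$ of these vectors are linearly independent;*

*(b) the convex hull of each $\Xi_u$ contains $0$;*

*(c) the Gram matrix of any $m_0$ or fewer distinct vectors of $\bigcup_u\Xi_u$ has at most $\tau r$ eigenvalues below $1/4$.*

*Proof.* Let each set consist of $4D+1$ independent $N(0,I/D)$ vectors, and take $K\ge16$. We use Gaussian concentration: a $1$-Lipschitz function of independent $N(0,1/D)$ variables deviates from its mean by $t$, in a given direction, with probability at most $e^{-Dt^2/2}$.

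Each vector thus has norm above $2$ with probability at most $e^{-D/2}$. Linear independence holds almost surely. By Wendel (1962), the convex hull of one set misses $0$ with probability $\mathbb P(\mathrm{Bin}(4D,\frac12)\le D-1)\le e^{-D/2}$.

For (c), interlacing lets us consider exactly $m_0$ vectors. Let them be the columns of $Z$, and put $\ell=\lfloor\tau r\rfloor+1$. Let $\varphi(Z)$ be the Euclidean norm of the $\ell$ smallest singular values of $Z$. It is the minimum of $\|ZQ\|_{\rm F}$ over matrices $Q$ with $\ell$ orthonormal columns, so it is $1$-Lipschitz in Frobenius norm.

Gordon's bound $\mathbb E\,s_{\min}(Z)\ge1-\sqrt{m_0/D}$ (Davidson and Szarek, 2001, Theorem II.13) gives $\mathbb E\varphi(Z)\ge\frac34\sqrt\ell$. Failure of (c) for $Z$ implies $\varphi(Z)\le\frac12\sqrt\ell$, which has probability at most $e^{-D\ell/32}\le e^{-Km_0\tau r/32}$.

There are at most $\binom{5D2^r}{m_0}\le(5eK2^r)^{m_0}$ sets of columns. The total failure probability is therefore at most
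$$6D\,2^re^{-D/2}+\big(5eK\,2^re^{-K\tau r/32}\big)^{m_0}.$$
Since $D\ge Kr$, this is below one for a large universal $K$. □

**Theorem 8.** *There is a universal $\kappa>0$ with the following property. Let $r\ge1$ be an integer, let $0<\lambda\le1/2$, and let the noise be $N(0,\sigma^2)$. There are finite sets $\mathcal U,\mathcal X$ with linear kernels, and distributions $(P_u)$ whose operator $\Theta$ has exactly $r$ nonzero singular values, all equal to $\lambda$, such that any algorithm making at most*
$$m\le\kappa\left(\frac r\lambda+\frac{\sigma^2r^2}{\lambda^2}\right)$$
*evaluations returns, for some $\|f\|_k\le1$, a control suboptimal by at least $\lambda/600$ with probability above $1/3$. This holds even if the algorithm knows $(P_u)$ and may evaluate $f$ anywhere in $\mathcal X$.*

*Proof.* **The instance.** Apply Lemma 7 with $m_0=\lceil r/\lambda\rceil$. Set
$$\mathcal U=\{\pm r^{-1/2}\}^r,\qquad\mathcal X=\{(\lambda u,\xi/4):u\in\mathcal U,\ \xi\in\Xi_u\}.$$
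All these vectors have norm at most one. Under $P_u$, draw $\xi\in\Xi_u$ with weights that give it mean zero. Then $\Theta u=(\lambda u,0)$, as required.

Draw $\theta\sim N(0,I_r/r)$ and $w\sim N(0,I_D/D)$ independently, and let $f(x)=\langle(\theta,w),x\rangle/6$. Thus $g(u)=\lambda\langle\theta,u\rangle/6$.

**The posterior.** Fix the algorithm's internal randomness. Each queried state is a function of earlier answers, so sequential Gaussian conditioning gives the same posterior as for a fixed design. Let $U$ be the matrix whose rows are the controls $u$ attached to the queried states, so that $\operatorname{tr}(U^{\mathsf T}U)\le m$. One of the following cases holds. In each, the posterior of $\theta$ is Gaussian, with some mean $\bar\theta$ and covariance $(rI+H)^{-1}$.

*Case $m\le2\kappa r/\lambda$.* Remove the noise, which only helps the learner, and discard repeated queries. Let $G$ be the Gram matrix of the queried vectors $\xi$. Six times the vector of answers is $\lambda U\theta$ plus Gaussian noise of covariance $G/(16D)$. Hence $H=16D\lambda^2U^{\mathsf T}G^{-1}U$.

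For $\kappa\le1/2$ we have $m\le m_0$. By Lemma 7(c), $G^{-1}$ is then at most $4I$ plus a positive semidefinite matrix of rank at most $\tau r$. So $H\preceq H_1+H_2$, with $\operatorname{rank}H_1\le\tau r$ and
$$\operatorname{tr}H_2\le64D\lambda^2m\le256K\kappa r^2.$$

*Case $\sigma>0$ and $m\le2\kappa\sigma^2r^2/\lambda^2$.* Reveal $w$ to the learner. Then $H=\lambda^2U^{\mathsf T}U/(36\sigma^2)$, whose trace is at most $\kappa r^2$.

Take $\kappa=\tau/(256K)$. In both cases, (6) gives
$$\mathbb E\|\bar\theta\|^2=1-\mathbb E\operatorname{tr}(rI+H)^{-1}=\frac1r\,\mathbb E\operatorname{tr}\big(H(rI+H)^{-1}\big)\le2\tau.$$

**The error.** Let $\hat u$ be the output. By symmetry of the posterior, $\langle\theta-\bar\theta,\hat u\rangle\le0$ with probability at least $1/2$. Markov's inequality gives three further bounds:

- $\|\bar\theta\|>1/100$ has probability at most $0.02$.
- $\|f\|_k>1$ has probability at most $2/36$.
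- $\max_u\langle\theta,u\rangle<1/50$ has probability at most $0.064$. Indeed, this maximum is the average of the absolute values of $r$ standard normal variables. The event forces half of them below $1/25$, and each is so with probability at most $0.032$.

With probability above $1/3$, we therefore have $\|f\|_k\le1$ and $\max g-g(\hat u)\ge\frac\lambda6(\frac1{50}-\frac1{100})$. Averaging over the prior yields the required $f$. □

### 5.5 THE MINIMAX NUMBER OF EVALUATIONS

For a sequence $s_1\ge s_2\ge\dots\ge0$, put
$$r_s(\varepsilon)=\#\{j:s_j>\varepsilon\},\qquad\Psi_s(\varepsilon)=\frac{r_s(\varepsilon)}\varepsilon+\frac{\sigma^2r_s(\varepsilon)^2}{\varepsilon^2}.$$

**Theorem 9.** *There is a universal $C$ such that the following hold.*

*(a) Under the constraint $s_j(\Theta)\le s_j$ for all $j$, and for $\varepsilon\le1/C$,*
$$C^{-1}\Psi_s(C\varepsilon)\le\mathsf M(\varepsilon)\le C\,\Psi_s(\varepsilon/C).$$

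*(b) Under the constraint $\|\Theta\|_{\rm HS}\le B$, and for $\varepsilon\le\min\{1,B\}/C$, up to universal factors*
$$\mathsf M(\varepsilon)\asymp\frac{B^2}{\varepsilon^3}+\frac{\sigma^2B^4}{\varepsilon^6}.$$

*(c) Under the constraint $\|\Theta\|_{\rm op}\le B$ alone, $\mathsf M(\varepsilon)=\infty$ in the range of (b).*

*Proof.* For the upper bound in (a), run Algorithm 1 at accuracy $\varepsilon'=\varepsilon/(2C_0)$ and output a maximiser of $\hat g$. Stop before any evaluation if $J>4r_s(\varepsilon')$. Theorem 6 and Lemma 2(a) give the claim. The upper bound in (b) is the case $s_j=B/\sqrt j$.

For the lower bounds, apply Theorem 8 with $\lambda=601\varepsilon$. Take any finite $r\le r_s(\lambda)$ in (a), $r=\lfloor B^2/\lambda^2\rfloor$ in (b), and $r$ arbitrarily large in (c). □

**Comparison with CME-UCB:** The regret bound of Chowdhury et al. (2020) certifies accuracy $\varepsilon$ only once the number $n$ of evaluations satisfies $n\gtrsim\gamma_{c,n}(\gamma_{c,n}+\sigma^2\gamma_{k,n})/\varepsilon^2$. Theorem 9 shows that a budget independent of both kernels exists at every accuracy exactly when $s_j\to0$.

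The Hilbert–Schmidt condition is the usual notion of a well-specified CME in regression theory (Li et al., 2022). It holds for every state kernel when $P_u$ has a density with $\int\|p(x|\cdot)\|_c\,dx<\infty$, because then $\Theta=\int\phi_k(x)\otimes p(x|\cdot)\,dx$.

## 6 APPLICATION TO CUMULATIVE REGRET

We now charge every trial, evaluated or not, through $R_n=\sum_{t\le n}(\max g-g(u_t))$. Let $c$ be a Matérn kernel of smoothness $\nu$ on $\mathcal U=[0,1]^d$, and put $\alpha=d/(2\nu+d)$. Fix $\sigma>0$ and $B\ge1$. Constants may now depend on $c,d,\sigma$ and $B$, but not on $k$, and $\tilde O$ hides powers of $\log(n/\delta)$.

We use two standard facts about this kernel.

- A regular grid of $i$ points has features whose span is within $O(i^{-\nu/d})$ of every $\phi_c(u)$ (Wu and Schaback, 1993). Splitting the Gram matrix along that span gives $\gamma_{c,n}=O(i\log(1+n)+ni^{-2\nu/d})$, and so $\gamma_{c,n}=\tilde O(n^\alpha)$.
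- For every $N$ and every height up to a constant times $N^{-\nu/d}$, there are nonnegative bumps $\psi_1,\dots,\psi_N$ of that height, with disjoint supports and $\|\psi_i\|_c\le1$ (Bull, 2011).

**Theorem 10.** *Suppose $\|\Theta\|_{\rm HS}\le B$.*

*(a) For every state kernel, some algorithm makes $\tilde O(n^{1-\alpha^2})$ evaluations and has $R_n=\tilde O(n^{(1+\alpha)/2})$ with probability at least $1-\delta$.*

*(b) Take Gaussian noise and the linear kernel on the unit ball of $\ell^2$. Suppose an algorithm makes at most $m$ evaluations and has $R_n\le R$ with probability at least $0.9$ on every instance, where $R/n$ is below a small constant. Then $R=\Omega(n^{(1+\alpha)/2})$ and $m=\Omega((n/R)^{2+2\alpha})$. In particular, both exponents in (a) are optimal.*

*Proof.* (a) The feature map is Hölder continuous, so we may restrict to a grid with $\log|\mathcal U|=O(\log n)$ at a cost of $O(1)$ regret. We use phased elimination with $\varepsilon_i=2^{-i}$. Passing to a subset of controls increases neither $\gamma_{c,n}$ nor $r_\vartheta$.

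In phase $i$, run Algorithm 1 independently $O(\log(n/\delta))$ times on the surviving controls. A run stops and returns zero if $J$ exceeds four times the bound in Lemma 2(c). Take the pointwise median of the outputs, and discard the controls more than $2C_0\varepsilon_i$ below its maximum.

By Theorem 6 and Hoeffding's inequality, with probability at least $1-\delta$ every median is uniformly $C_0\varepsilon_i$-accurate. The best grid point then survives, and every survivor of phase $i$ is within $4C_0\varepsilon_i$ of it in value.

Lemma 2(c) gives both $r=\tilde O(\varepsilon_i^{-2\alpha})$ and $r\le B^2/\varepsilon_i^2$. The latter makes the bracket in the first bound of (11) of order $\tilde O(\varepsilon_i^{-2})$. Phase $i$ thus makes $\tilde O(\varepsilon_i^{-2-2\alpha})$ evaluations. It makes $\tilde O(\varepsilon_i^{-2/(1-\alpha)})$ trials, since $n_0$ has that order and $1+\alpha\le1/(1-\alpha)$.

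Stop after the first phase with $\varepsilon_i\le n^{-(1-\alpha)/2}$, unless the horizon comes first, and then play any survivor without evaluating. Summing the geometric series gives both claims.

(b) A uniformly chosen one of the played controls is an $\varepsilon$-maximiser, for $\varepsilon=10R/n$, with probability at least $0.81$. We use two families built from $N\ge12$ bumps of height $2\varepsilon$.

For evaluations, let the state be deterministic, $x(u)=(\psi_1(u),\dots,\psi_N(u),0,\dots)$. Scaling unit-norm bumps by $N^{-1/2}$ allows $\|\psi_i\|_c^2\le1/N$ with $N\asymp\varepsilon^{-2\alpha}$. Then $\|\Theta\|_{\rm HS}^2=\sum_i\|\psi_i\|_c^2\le1$. In instance $i$, let $f$ be the $i$-th coordinate.

Under the null instance $f=0$, some bump $i$ receives at most $3m/N$ evaluations in expectation and contains the output with probability at most $3/N\le1/4$. Under instance $i$, it contains the output with probability above $3/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws is at least $1/2$. By the chain rule, it is at most $(3m/N)(2\varepsilon)^2/(2\sigma^2)$. So $m=\Omega(\varepsilon^{-2-2\alpha})$.

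For trials, use $N\asymp\varepsilon^{-d/\nu}$ bumps of norm at most one. Let $f$ be the first coordinate. In instance $i$, the state is plus or minus the first basis vector, with $\mathbb E[f(x)|u]=\psi_i(u)$. In the null instance this mean is zero. A trial contributes divergence $O(\varepsilon^2)$ if it lies in bump $i$, and none otherwise. The same argument gives $n=\Omega(N/\varepsilon^2)=\Omega(\varepsilon^{-2/(1-\alpha)})$, which is the bound on $R$. □

**Comparison with methods that ignore the state:** The regret rate in (a) is already known when every round is evaluated, so the gain lies in the evaluation count. At accuracy $\varepsilon$, its exponent falls from $2+d/\nu$ to $2+2d/(2\nu+d)$, which is below $4$ in every dimension. For $\nu=5/2$ and $d=10$, near-optimal regret needs about $n^{5/9}$ evaluations.

## 7 CONCLUSION

When states are observed, the singular values of the conditional mean embedding operator determine the worst-case number of objective evaluations up to universal constants. Under a Hilbert–Schmidt bound that number is dimension-free, although the number of trials still depends on the control kernel.

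Our lower bounds are worst-case over state kernels, and particular instances can be easier. The upper bound assumes independent noise, which is slightly stronger than the martingale condition of Chowdhury et al. (2020). We have not determined the exact dependence on $|\mathcal U|$ when $\log|\mathcal U|$ is much smaller than $r$ and the noise is small.
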